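# Oversmoothing ℓ¹-regularization for diagonal problems of power type: a counterexample and a short proof of the corrected rates

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, oversmoothing, soft thresholding, lower bounds

**MSC:** 65J20, 47A52

**Abstract**

We study $\ell^1$-regularization for a diagonal operator with singular values $i^{-\beta}$ and a solution with coefficients of modulus $i^{-\eta}$, where $\beta>0$ and $\eta>1/2$. A preprint of Gerth states, with an acknowledged gap in the proof, that the $\ell^2$-error is $O(\delta^{(2\eta-1)/(2\eta+2\beta-1)})$ for arbitrary noise of norm at most $\delta$. We show that this statement is false for all such $\beta$ and $\eta$, whatever the parameter choice. The best worst-case rate is $\delta^{(2\eta-1)/(2\eta+2\beta-1/2)}$. We also characterize the noise sequences for which Gerth's rate holds with his parameter choice. His rate holds in mean square for noise that is uniformly distributed on a sphere in the first $N$ singular directions, uniformly in $N$. All these results follow from one scalar inequality.

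## 1 Introduction

Let $\{v_i\}_{i\in\mathbb N}$ be an orthonormal system in a real Hilbert space $Y$, and let $\{\sigma_i\}$ be a bounded sequence of positive numbers. We want to recover the solution $x^\dagger\in\ell^2$ of

$$Ax=y,\qquad Ax:=\sum_{i}\sigma_ix_iv_i, \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. For $\alpha>0$ the regularized solution is

$$x_\alpha^\delta:=\operatorname*{argmin}_{x}\ \tfrac12\|Ax-y^\delta\|^2+\alpha\|x\|_{\ell^1}. \tag{2}$$

The penalty is called oversmoothing if $x^\dagger\notin\ell^1$. Gerth [1] considers the model

$$\sigma_i=i^{-\beta},\qquad |x_i^\dagger|=i^{-\eta},\qquad \beta>0,\quad \eta>\tfrac12. \tag{3}$$

Put

$$\alpha_0(\delta):=\delta^{\frac{4\beta+2\eta}{2\eta+2\beta-1}},\qquad \varphi(\delta):=\delta^{\frac{2\eta-1}{2\eta+2\beta-1}},$$

and write $\alpha\sim f(\delta)$ if $c_1f(\delta)\le\alpha\le c_2f(\delta)$ with fixed $c_1,c_2>0$. His main result [1, Theorem 4.1] asserts that, under (3) and along every sequence of data with $\delta\to0$,

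$$\alpha\sim\alpha_0(\delta)\quad\Longrightarrow\quad\|x_\alpha^\delta-x^\dagger\|_{\ell^2}=O(\varphi(\delta)). \tag{4}$$

**This theorem cannot be proved at full strength, because it is false.**

**Example 1.1.** Let $\beta=\eta=1$ and $x_i^\dagger=1/i$. Then (4) predicts the error $O(\delta^{1/3})$ for $\alpha=\delta^2$. Take

$$\delta_k=\frac1{2k},\qquad \alpha_k=\delta_k^2,\qquad y^{\delta_k}=y+\delta_kv_k.$$

The functional in (2) separates over the coordinates, and the $k$-th coefficient of its minimizer minimizes

$$u\mapsto \frac1{k^2}\left[\frac12\Big(u-\frac1k-\frac12\Big)^2+\frac14|u|\right].$$

This coefficient is $\frac1k+\frac14$. Hence $\|x_{\alpha_k}^{\delta_k}-x^\dagger\|_{\ell^2}\ge\frac14$ for every $k$.

In place of (4) we prove two sharp statements under (3). If the noise remains arbitrary, the best possible rate is obtained by replacing $2\eta+2\beta-1$ with $2\eta+2\beta-\frac12$ in both $\alpha_0$ and $\varphi$. If $\alpha_0$ and $\varphi$ are kept, (4) is equivalent to an explicit condition on the noise.

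Section 2 reviews earlier work. Section 3 contains the scalar inequality, which holds for every operator of the form (1). In Section 4 we deduce the upper and lower bounds, and in Section 5 we compare them with classical rates. Section 6 treats random noise, the kind used in the experiments of [1].

## 2 Literature survey: Gerth's preprint and related work

Natterer [2] showed that oversmoothing does not reduce the order of convergence of quadratic Tikhonov regularization in Hilbert scales. The preprint [1] seeks an analogue for (2). It splits the error at an index of order

$$n=n(\delta):=\delta^{-\frac{2}{2\eta+2\beta-1}}. \tag{5}$$

The leading coefficients are treated with a modulus of continuity, a comparison of values of the Tikhonov functional, and a residual estimate. For the tail of $x_\alpha^\delta$ the argument gives only $C\sqrt n\,\varphi(\delta)$, and removing the factor $\sqrt n$ is left open. We take the index (5) from [1] and show that this factor cannot be removed.

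The diagonal setting was taken up again by Gerth and Hofmann [3]. We have not had access to the text of that article and make no assertion about its precise hypotheses or its overlap with our upper bounds. Our lower bounds apply to any statement with the hypotheses of (4).

Miller and Hohage [4] treat oversmoothing weighted $\ell^1$-penalties for more general operators. They work in a scale of weighted sequence spaces whose Hilbert member, for problem (2), has the norm $\|Ax\|$ rather than $\|x\|_{\ell^2}$. Plato and Hofmann [5] obtain oversmoothing rates in unweighted sequence spaces when $\|Ax\|$ is equivalent to an $\ell^a$-norm. That assumption excludes the compact operator in (3).

Our tools are classical. For a diagonal operator, (2) is solved by soft thresholding; see [6, 7]. When the noise in a coefficient $x$ is below the threshold $t$, the error of soft thresholding is at most $\min\{|x|,2t\}$. This idea goes back to Donoho's deterministic analysis of denoising [8]. Lemma 3.1 is a two-sided form of that bound which also covers noise above the threshold. No result from the cited papers is needed in the proofs.

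## 3 Convergence for general diagonal operators

In this section we do not assume (3). Write $r_+=\max\{r,0\}$ and

$$\xi_i:=\langle y^\delta-y,v_i\rangle,\qquad z_i:=\frac{(\sigma_i|\xi_i|-\alpha)_+}{\sigma_i^2},\qquad b_i:=\min\Big\{|x_i^\dagger|,\frac{2\alpha}{\sigma_i^2}\Big\}. \tag{6}$$

By Bessel's inequality, $\sum_i\xi_i^2\le\delta^2$. The sequence $z$ measures the noise that survives thresholding. The sequence $b$ does not depend on the noise.

**Lemma 3.1 (error in one coordinate).** *Problem (2) has a unique solution, and $d:=x_\alpha^\delta-x^\dagger$ satisfies, for all $i$,*

$$z_i\le|d_i|\le z_i+b_i,\qquad z_i\le\min\Big\{\frac{|\xi_i|}{\sigma_i},\frac{\xi_i^2}{4\alpha}\Big\}. \tag{7}$$

*If $\xi_i=0$, then $|d_i|=\min\{|x_i^\dagger|,\alpha/\sigma_i^2\}$.*

*Proof.* Put $s_i=\xi_i/\sigma_i$ and $t_i=\alpha/\sigma_i^2$. Up to an additive constant, the functional in (2) is

$$\sum_i\sigma_i^2\Big[\tfrac12(x_i-x_i^\dagger-s_i)^2+t_i|x_i|\Big].$$

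The unique minimizer of $u\mapsto\frac12(u-w)^2+t|u|$ is $\operatorname{sgn}(w)(|w|-t)_+$, the point of $[w-t,w+t]$ nearest to $0$. For the $i$-th summand this point is zero whenever $\sigma_i|\langle y^\delta,v_i\rangle|\le\alpha$, and so for all large $i$. The coordinatewise minimizers therefore form an element of $\ell^1$, which is the unique solution of (2).

Subtracting $x_i^\dagger$, we see that

$$d_i\ \text{ is the point of }\ J_i:=[s_i-t_i,\ s_i+t_i]\ \text{ nearest to }-x_i^\dagger.$$

This gives the formula for $\xi_i=0$. In general, let $p_i$ be the point of $J_i$ nearest to $0$. Then $z_i=|p_i|\le|d_i|$. Moreover $|d_i-p_i|\le b_i$, because the projection onto $J_i$ is 1-Lipschitz and $J_i$ has length $2t_i$. This proves the first part of (7).

The bound $z_i\le|\xi_i|/\sigma_i$ is immediate. The remaining bound follows from

$$\frac{\xi_i^2}{4\alpha}-\Big(\frac{|\xi_i|}{\sigma_i}-\frac{\alpha}{\sigma_i^2}\Big)=\frac1{4\alpha}\Big(|\xi_i|-\frac{2\alpha}{\sigma_i}\Big)^2\ge0.\qquad\square$$

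Taking norms in (7), and using $\|z\|_{\ell^2}\le\|z\|_{\ell^1}$, we obtain

$$\|z\|_{\ell^2}\le\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le\|z\|_{\ell^2}+\|b\|_{\ell^2},\qquad \|z\|_{\ell^2}\le\frac{\delta^2}{4\alpha}. \tag{8}$$

**Corollary 3.2 (convergence).** *For every $x^\dagger\in\ell^2$, the conditions $\alpha\to0$ and $\delta^2/\alpha\to0$ imply $x_\alpha^\delta\to x^\dagger$ in $\ell^2$.*

*Proof.* By dominated convergence, $\|b\|_{\ell^2}\to0$ as $\alpha\to0$. Now apply (8). $\square$

## 4 Convergence rates for power-type decay

From now on we assume (3) and $0<\delta\le1$. The positive constants $c$ and $C$ depend only on $\beta$, $\eta$ and the constants implicit in $\sim$. The number $n$ from (5) need not be an integer, and $P_n$ sets all coordinates with $i>n$ to zero. Define

$$\theta:=\frac{2\eta-1}{4\beta+2\eta},\qquad \alpha_*(\delta):=\delta^{\frac{4\beta+2\eta}{2\eta+2\beta-1/2}},\qquad \psi(\delta):=\delta^{\frac{2\eta-1}{2\eta+2\beta-1/2}}.$$

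Comparing exponents gives

$$\alpha_0^\theta=n^\beta\delta=n^{\frac12-\eta}=\frac{\delta^2}{\alpha_0\sqrt n}=\varphi,\qquad\qquad \alpha_*^\theta=\frac{\delta^2}{\alpha_*}=\psi. \tag{9}$$

The quotients $\alpha_0/\delta$, $\alpha_*/\delta$ and $\varphi/\psi$ all tend to zero as $\delta\to0$.

**Theorem 4.1 (upper bounds).** *Assume (3) and $\|y^\delta-y\|\le\delta\le1$.*

*a) For every $\alpha>0$,*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le C\alpha^\theta+\frac{\delta^2}{4\alpha}.$$

*In particular, $\alpha\sim\alpha_*(\delta)$ gives $\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le C\psi(\delta)$.*

*b) Let $\alpha\sim\alpha_0(\delta)$. Along a sequence of data with $\delta\to0$, the rate in (4) holds if and only if the sequence $z$ from (6) satisfies $\|z\|_{\ell^2}=O(\varphi(\delta))$.*

*c) Let $\alpha\sim\alpha_0(\delta)$, and suppose that for some $K\ge0$*

$$\sum_{i>n}\xi_i^4\le K^2\,\frac{\delta^4}{n}. \tag{10}$$

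*Then $\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le C(1+K)\varphi(\delta)$.*

*d) Let $\alpha\sim\alpha_0(\delta)$. Without any further condition on the noise, the truncated solution satisfies $\|P_nx_\alpha^\delta-x^\dagger\|_{\ell^2}\le C\varphi(\delta)$.*

*Proof.* Let $m>0$ and let $k$ be the least integer exceeding $m$. Comparison with an integral gives

$$\sum_{i>m}i^{-2\eta}\le k^{-2\eta}+\frac{k^{1-2\eta}}{2\eta-1}\le\frac{2\eta}{2\eta-1}\,m^{1-2\eta}. \tag{11}$$

With $m=\alpha^{-1/(2\beta+\eta)}$ it follows that

$$\|b\|_{\ell^2}^2\le\sum_{i\le m}4\alpha^2i^{4\beta}+\sum_{i>m}i^{-2\eta}\le\Big(4+\frac{2\eta}{2\eta-1}\Big)m^{1-2\eta}=C\alpha^{2\theta}. \tag{12}$$

Parts a) and b) are now immediate from (8) and (9).

For c), use the first bound on $z_i$ in (7) when $i\le n$ and the second when $i>n$. By (9) and (10),

$$\|z\|_{\ell^2}\le n^\beta\delta+\frac1{4\alpha}\Big(\sum_{i>n}\xi_i^4\Big)^{1/2}\le n^\beta\delta+\frac{K\delta^2}{4\alpha\sqrt n}\le C(1+K)\varphi(\delta).$$

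Insert this and (12) into (8).

For d), we combine (7), (9), (11) and (12):

$$\|P_nx_\alpha^\delta-x^\dagger\|_{\ell^2}\le n^\beta\delta+\|b\|_{\ell^2}+\|(I-P_n)x^\dagger\|_{\ell^2}\le C\varphi(\delta).\qquad\square$$

This proof uses only $|x_i^\dagger|\le i^{-\eta}$. Condition (10) holds whenever $|\xi_i|\le K\delta/\sqrt n$ for all $i>n$. In particular it holds with $K=1$ if $|\xi_i|$ is nonincreasing, since then $i\xi_i^2\le\delta^2$.

The bound $z_i\le\xi_i^2/(4\alpha)$ is an equality when $\sigma_i|\xi_i|=2\alpha$. For the lower bounds we therefore put all the noise into one coordinate at which this nearly holds.

**Theorem 4.2 (lower bounds).** *Assume (3).*

*a) If $0<2\alpha\le\delta\le1$, there is an index $j$ such that the data $y^\delta=y+\delta v_j$ give*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\ge c\,\max\Big\{\alpha^\theta,\frac{\delta^2}{\alpha}\Big\}.$$

*b) For every sufficiently small $\delta$ there is an index $j$ such that the data $y^\delta=y+\delta v_j$ give*

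$$\inf_{\alpha>0}\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\ge c\,\psi(\delta).$$

*Proof.* Fix $a$ with $0<2a\le\delta$. Let $j=\lfloor(\delta/(2a))^{1/\beta}\rfloor\ge1$ and $y^\delta=y+\delta v_j$. Since $j\le(\delta/(2a))^{1/\beta}\le2j$, we have

$$2a\le\sigma_j\delta\le2^{\beta+1}a.$$

If $\alpha\le a$, then $\sigma_j\delta-\alpha\ge\sigma_j\delta/2$, and Lemma 3.1 gives

$$\|d\|_{\ell^2}\ge z_j\ge\frac{\delta}{2\sigma_j}\ge2^{-\beta-2}\,\frac{\delta^2}{a}. \tag{13}$$

If $\alpha\ge a$, put $m=a^{-1/(2\beta+\eta)}\ge1$. For $i\ge m$ with $i\ne j$ we have $\xi_i=0$ and $\alpha i^{2\beta}\ge i^{-\eta}$, so $|d_i|=i^{-\eta}$ by Lemma 3.1. Omitting the index $j$ from $\sum_{i\ge m}i^{-2\eta}$ costs at most the largest term. Since $\lceil m\rceil+1\le3m$,

$$\|d\|_{\ell^2}^2\ge\sum_{i\ge\lceil m\rceil+1}i^{-2\eta}\ge\frac{(3m)^{1-2\eta}}{2\eta-1}=c\,a^{2\theta}. \tag{14}$$

For a), take $a=\alpha$, so that both (13) and (14) apply.

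For b), take $a=\alpha_*(\delta)$, which is at most $\delta/2$ for small $\delta$. The data then do not depend on $\alpha$. Every $\alpha>0$ is covered by (13) or (14), and by (9) each of them gives $\|d\|_{\ell^2}\ge c\psi(\delta)$. $\square$

Since $\psi/\varphi\to\infty$, part b) disproves (4) for all $\beta>0$ and $\eta>\frac12$. No other parameter choice restores the rate $\varphi$ for arbitrary noise. This includes the discrepancy principle, and even rules that use $x^\dagger$.

**Remark 4.1.** For $\alpha\sim\alpha_0(\delta)$, parts a) of the two theorems show that the worst-case error has the exact order

$$\frac{\delta^2}{\alpha_0(\delta)}=\sqrt n\,\varphi(\delta)=\delta^{\frac{2\eta-2}{2\eta+2\beta-1}}\qquad(\delta\to0).$$

Thus the factor $\sqrt n$ encountered in [1] is attained. With this parameter choice, the worst-case error fails to tend to zero throughout the oversmoothing range $\frac12<\eta\le1$. For $\eta<1$ it tends to infinity.

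**Remark 4.2.** The linear dependence on $K$ in Theorem 4.1 c) is sharp for $1\le K\le\sqrt n$ and small $\delta$. Put $h=\delta(K^2/n)^{1/4}\le\delta$. Then $\alpha_0/h\le n^{-\beta-1/4}\to0$, so Theorem 4.2 a) applies at noise level $h$. It yields data that satisfy (10) and have error at least $ch^2/\alpha_0=cK\varphi(\delta)$.

## 5 Comparison with classical rates

Table 1 collects the results of Section 4.

| approximation | noise of norm $\le\delta$ | $\alpha$ | exponent of $\delta$ in the $\ell^2$-error |
|---|---|---|---|
| $x_\alpha^\delta$ | worst case | $\alpha_0$ | $\frac{2\eta-2}{2\eta+2\beta-1}$ (exact) |
| $x_\alpha^\delta$ | worst case | $\alpha_*$ | $\frac{2\eta-1}{2\eta+2\beta-1/2}$ (exact, best over all $\alpha$) |
| $x_\alpha^\delta$ | (10) with fixed $K$ | $\alpha_0$ | $\frac{2\eta-1}{2\eta+2\beta-1}$ (error bound) |
| $P_nx_\alpha^\delta$ | arbitrary | $\alpha_0$ | $\frac{2\eta-1}{2\eta+2\beta-1}$ (error bound) |

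Table 1: Rates under assumption (3).

For $\eta>1$, the first exponent equals the one quoted in [1, Section 5] for the error in the $\ell^1$-norm. With $\alpha\sim\alpha_0$, passing to the weaker $\ell^2$-norm therefore does not improve that rate in the worst case. The reason is that a single coordinate can dominate the error.

Spectral cut-off at $n$ has error at most $n^\beta\delta+\|(I-P_n)x^\dagger\|_{\ell^2}\le C\varphi(\delta)$ for arbitrary noise. Under (3), the method (2) is thus strictly worse than spectral cut-off in the worst case. The absence of saturation emphasized in [1] does survive, in the sense that the exponent of $\psi$ tends to $1$ as $\eta\to\infty$.

## 6 Random noise and the numerical examples

The experiments in [1] use random noise scaled to norm $\delta$ in dimension $N=400$, and they exhibit the rate $\varphi$. The distribution of the noise is not specified there. For normalized Gaussian noise, this rate does hold in mean square.

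**Theorem 6.1.** *Assume (3), let $0<\delta\le1$, and choose $\alpha\sim\alpha_0(\delta)$ a priori. Let $y^\delta=y+\delta\sum_{i\le N}u_iv_i$, where $u$ is uniformly distributed on the unit sphere of $\mathbb R^N$. Then*

$$\big(\mathbb E\,\|x_\alpha^\delta-x^\dagger\|_{\ell^2}^2\big)^{1/2}\le C\varphi(\delta),$$

*with $C$ independent of $N$ and $\delta$.*

*Proof.* Write $u=g/|g|$ with a standard Gaussian vector $g\in\mathbb R^N$. Since $u$ and $|g|$ are independent and $\mathbb E|g|^4\ge(\mathbb E|g|^2)^2=N^2$,

$$3=\mathbb E g_i^4=\mathbb E|g|^4\;\mathbb Eu_i^4\ge N^2\,\mathbb Eu_i^4.$$

Condition (10) holds with the random number $K\ge0$ given by $K^2=n\sum_{n<i\le N}u_i^4$. If $N\le n$, then $K=0$. Otherwise $\mathbb EK^2\le3n/N\le3$. In both cases $\mathbb E(1+K)^2\le8$, and Theorem 4.1 c) gives the result. $\square$

The observations in [1] are therefore compatible with Theorem 4.2, whose data concentrate all the noise in one singular direction.
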